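# A SHORT PROOF OF LOCAL STRONG HOMOGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Image estimates regularized by potential functions (PFs) that are nonsmooth at zero often contain zones where the differences between pixels vanish exactly. A theorem of Nikolova says that these zones survive small changes of the data, at any strict local minimizer where a first-order inequality holds strictly and the remaining terms of the energy are $\mathcal C^1$.

We prove this theorem using only the mean value theorem and compactness. One argument covers convex, nonconvex and discontinuous PFs, linearly dependent differences, and any $\mathcal C^1$ data term. The strict inequality cannot be omitted. For least squares with an injective operator, we show that it is necessary and that it holds for almost all data.

## 1 INTRODUCTION

An image $x\in\mathbb R^M$ is commonly estimated from data $y\in\mathbb R^N$ by minimizing, locally or globally, an energy

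$$\mathcal E_y(x)=\mathcal L_y(x)+\beta\sum_{i\in\mathcal Q}\varphi_i(d_ix),\qquad \beta>0. \tag{1}$$

Here $\mathcal Q$ is finite, the $\varphi_i$ are PFs, and the $d_i$ are arbitrary nonzero linear forms, typically differences between neighbouring pixels. *The data term is only assumed to be $\mathcal C^1$ in $(x,y)$.*

The main result of Nikolova [1, Theorem 6 and Corollary 1] is that the set of null differences of a strict minimizer is locally constant in $y$. Theorem 6 of [1] assumes a strict inequality, which is (3) below. Corollary 1 of [1] does not repeat this assumption and is false without it (Section 6), so we read the two statements together.

*Our proof rests on one fact: near a point satisfying (3), and for all nearby data, projecting an image onto the subspace where these differences vanish lowers its energy.* What remains is to minimize a continuous function on a compact set. The whole proof consists of Lemma 1 and Theorem 1, and it uses no result from the references. Section 5 is a complement on the role of (3).

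Proofs of the theorem and of variants appear in [2, 3]. Related stability results belong to the theories of partial smoothness [4, 5] and identifiability [6]. Splitting directions along and across the subspace is already done in [1]. Comparing a point with its projection is also a known idea. The closest statements are [7, Theorem D.2] and [8, Theorem 2.6], which derive such comparisons from identifiability; see [9] for a $\mathcal C^1$ version. Our contribution is to get the comparison directly from (3), uniformly in the data, so that the intermediate results of these approaches are no longer needed. Section 4.2 gives the details.

## 2 THE REGULARIZED ESTIMATOR

### 2.1 Potential Functions

Each PF is real-valued, even and nonnegative, satisfies $\varphi_i(0)=0$, and has a slope at zero

$$\gamma_i=\lim_{t\downarrow0}\varphi_i(t)/t\in[0,+\infty].$$

This includes all the PFs of [1]. The slope is $0$ for a PF smooth at zero, positive and finite for a corner, and $+\infty$ for a jump. The three kinds may occur in the same energy. We set $\infty\cdot0=0$.

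### 2.2 Sets of Strong Homogeneity

**Definition 1** *The set of strong homogeneity of $x$ is $\mathcal J(x)=\{i: d_ix=0\}$. The point $x$ is regular if $\varphi_i$ is $\mathcal C^1$ near $d_ix$ for every $i\notin\mathcal J(x)$.*

For $\mathcal J\subset\mathcal Q$, put

$$H_{\mathcal J}=\{x: d_ix=0\ \text{ for all } i\in\mathcal J\},\qquad \mathcal F_y(x)=\mathcal L_y(x)+\beta\sum_{i\notin\mathcal J}\varphi_i(d_ix).$$

Thus $\mathcal E_y=\mathcal F_y$ on $H_{\mathcal J}$. If $\hat x$ is regular and $\mathcal J=\mathcal J(\hat x)$, then $\mathcal F$ is $\mathcal C^1$ in $(x,y)$ for $x$ near $\hat x$.

**Remark 1** Regularity is presupposed in [1], where the terms of $\mathcal F_y$ are taken to be smooth at $\hat x$ in order to state (3). It is automatic for PFs that are $\mathcal C^1$ away from zero. At a local minimizer it remains automatic if the PFs also have finitely many concave corners, like the truncated quadratic. Indeed, if some $d_i\hat x$ were at such a corner, the left derivative of $s\mapsto\mathcal E_y(s\hat x)$ at $s=1$ would exceed its right derivative, which excludes a minimum.

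### 2.3 The Strict Inequality

Let $\hat x$ be regular, and write $\mathcal J=\mathcal J(\hat x)$, $H=H_{\mathcal J}$ and $g=\nabla\mathcal F_y(\hat x)$. The right derivative of $\mathcal E_y$ at $\hat x$ along $u$ is

$$\psi(u)=g\cdot u+\beta\sum_{i\in\mathcal J}\gamma_i|d_iu|. \tag{2}$$

At a local minimizer, $\psi\ge0$. The hypothesis of [1, Theorem 6] is

$$|g\cdot u|<\beta\sum_{i\in\mathcal J}\gamma_i|d_iu|\qquad\text{for all } u\in H^\perp\setminus\{0\}. \tag{3}$$

Equivalently, $\psi>0$ on $H^\perp\setminus\{0\}$. This always holds if $\gamma_i=+\infty$ for every $i\in\mathcal J$.

## 3 NONSMOOTH REGULARIZATION & PROJECTION

Let $P$ be the orthogonal projection onto $H$. Since $\hat x\in H$, both $\|Px-\hat x\|$ and $\|x-Px\|$ are at most $\|x-\hat x\|$.

**Lemma 1** *Let $\hat x$ be regular and satisfy (3). There is $\rho>0$ such that*

$$\mathcal E_{y'}(Px)<\mathcal E_{y'}(x)\quad\text{whenever}\quad x\notin H,\quad\|x-\hat x\|\le\rho,\quad\|y'-y\|\le\rho .$$

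*Proof.* Otherwise there are $x_n\to\hat x$ and $y_n\to y$ with $x_n\notin H$ and $\mathcal E_{y_n}(x_n)\le\mathcal E_{y_n}(Px_n)$. Write $x_n=Px_n+t_nu_n$, where $t_n>0$ and $u_n$ is a unit vector of $H^\perp$. Then $t_n\to0$, and along a subsequence $u_n$ tends to a unit vector $u\in H^\perp$.

For $i\in\mathcal J$ we have $d_iPx_n=0$ and $d_ix_n=t_nd_iu_n$. For large $n$, the mean value theorem applied to $\mathcal F_{y_n}$ therefore gives $z_n\in[Px_n,x_n]$ such that

$$0\ \ge\ \frac{\mathcal E_{y_n}(x_n)-\mathcal E_{y_n}(Px_n)}{t_n}=\nabla\mathcal F_{y_n}(z_n)\cdot u_n+\beta\sum_{i\in\mathcal J}\frac{\varphi_i(t_nd_iu_n)}{t_n}. \tag{4}$$

Since $z_n\to\hat x$, the first term on the right tends to $g\cdot u$. The $i$-th quotient tends to $\gamma_i|d_iu|$ if $d_iu\ne0$, and it is nonnegative in any case. Taking the lower limit gives $0\ge\psi(u)$, contrary to (3). ∎

## 4 STRONG HOMOGENEITY

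### 4.1 Minimizers for Nearby Data

**Theorem 1** *Let $\hat x$ be a regular point, with $\mathcal J=\mathcal J(\hat x)$, such that*

- *$\hat x$ is a strict local minimizer of the restriction of $\mathcal E_y$ to $H_{\mathcal J}$;*
- *inequality (3) holds.*

*Let $B$ be a closed ball with centre $\hat x$ and sufficiently small radius $r$, and let $0<\varepsilon\le r$. Then there is $\xi>0$ such that, whenever $\|y'-y\|<\xi$, the energy $\mathcal E_{y'}$ attains its minimum over $B$, and every point $x'$ where it does so satisfies*

$$\mathcal J(x')=\mathcal J\qquad\text{and}\qquad\|x'-\hat x\|<\varepsilon .$$

*Proof.* Take $r\le\rho$ so small that $\mathcal F$ is continuous on $B\times\mathbb R^N$, no $d_i$ with $i\notin\mathcal J$ vanishes on $B$, and $\hat x$ is the only minimizer of $\mathcal F_y$ on $B\cap H$.

Let $\|y'-y\|\le\rho$. The projection $P$ maps $B$ into $B\cap H$. By Lemma 1, the minimizers of $\mathcal E_{y'}$ on $B$ are exactly those of the continuous function $\mathcal F_{y'}$ on the compact set $B\cap H$. Hence they exist and satisfy $\mathcal J(x')=\mathcal J$.

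On the compact set $\{x\in B\cap H:\|x-\hat x\|\ge\varepsilon\}$, the inequality $\mathcal F_{y'}(x)>\mathcal F_{y'}(\hat x)$ holds for $y'=y$, hence for all $y'$ close to $y$. For such $y'$, no minimizer lies in that set. ∎

Taking $y'=y$ and letting $\varepsilon\to0$ shows that $\hat x$ is a strict local minimizer of $\mathcal E_y$ on $\mathbb R^M$. This is the sufficient condition [1, Theorem 5]. The main result of [1] follows as well.

**Corollary 1** *Let $\hat x$ be a regular strict local minimizer of $\mathcal E_y$ satisfying (3). For $y'$ near $y$, let $\mathcal X(y')$ be any minimizer of $\mathcal E_{y'}$ over the ball $B$ of Theorem 1. Then $\mathcal X(y)=\hat x$ and $\mathcal X$ is continuous at $y$. Moreover, there is $\xi>0$ such that, for $\|y'-y\|<\xi$, the point $\mathcal X(y')$ is a local minimizer of $\mathcal E_{y'}$ with*

$$\mathcal X(y')\in H_{\mathcal J}\qquad\text{and}\qquad\mathcal J(\mathcal X(y'))=\mathcal J .$$

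*The same conclusion holds for every selection $\mathcal X$ of global minimizers that is continuous at $y$ and has $\mathcal X(y)=\hat x$.*

*Proof.* Continuity holds because $\varepsilon$ is arbitrary in Theorem 1. The minimizers are interior to $B$, so they are local minimizers on $\mathbb R^M$. A global minimizer that lies in $B$ is a minimizer over $B$. ∎

**Remark 2** Suppose in addition that, for $i\in\mathcal J$, the derivative $\varphi_i'(t)$ exists for small $t>0$ and tends to $\gamma_i$ as $t\downarrow0$. This is so for the modulus and concave PFs of [1]. Then *every* local minimizer $x'$ of $\mathcal E_{y'}$, with $(x',y')$ close to $(\hat x,y)$, has $\mathcal J(x')=\mathcal J$. To see this, take local minimizers $x_n\notin H$ in the proof of Lemma 1, and replace (4) by the vanishing of the derivative along $u_n$:

$$0=\nabla\mathcal F_{y_n}(x_n)\cdot u_n+\beta\sum_{i\in\mathcal J,\ d_iu_n\ne0}\varphi_i'(t_n|d_iu_n|)\,|d_iu_n| .$$

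The lower limit again gives $0\ge\psi(u)$. For discontinuous PFs this stronger statement is false (Section 6), which is why $\mathcal X$ has to be specified in Corollary 1.

### 4.2 Comparison with Earlier Proofs

The proofs of [1] are deferred to a report that we have not consulted, so we compare with the chain of results stated in [1]. It contains:

- a continuity theorem for the estimator (Theorem 1 there);
- separate lower bounds for continuous and discontinuous PFs (Proposition 1);
- an eigenvalue bound for an independent subfamily of the differences (Lemma 1);
- a uniform margin in (3) when the slopes are finite (Lemma 2);
- a sufficient condition for a strict minimum (Theorem 5).

Here the three middle steps disappear. Linear dependence among the $d_i$ plays no part in (4), and an infinite slope is one more possible value of a limit. Continuity under (3) and the sufficient condition come out as conclusions.

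The sensitivity proofs in [3, 5] first construct a minimizer of the restricted problem, then verify optimality in the whole space for each perturbed datum. Because the data already vary in Lemma 1, we use (3) at the single pair $(\hat x,y)$ and never need to show that it persists. The second derivatives and the implicit function theorem used in [4, 5] are not needed either.

The comparisons in [7, 8] start from identifiability: no sequence outside $H$ may converge to $\hat x$, with energies tending to $\mathcal E_y(\hat x)$ and subgradients tending to zero. One would first have to establish this property, and then account for the varying data. Identifiability is well understood for convex polyhedral functions [6, Example 4.4]. Under the hypotheses of [1], however, it can fail (Section 6), so this route does not reach the full theorem.

## 5 ROLE OF THE STRICT INEQUALITY

In this section $\mathcal L_y(x)=\|Ax-y\|^2$. Conditions like (3) are known to hold generically for piecewise $\mathcal C^2$ regularizers [10], for convex and lower-$\mathcal C^2$ functions [11], and for semi-algebraic functions [12]. For energies of the form (1), first derivatives and Fubini's theorem suffice.

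### 5.1 Moving the Data along a Line

Fix $\mathcal J$ and a vector $e$ with $Ae\notin AH_{\mathcal J}$. Let $w\ne0$ be the component of $Ae$ orthogonal to $AH_{\mathcal J}$. Replacing $y$ by $y+sw$ adds $-2s\,w\cdot Ax$ to the energy, up to a term independent of $x$. Hence, wherever the gradient exists,

$$\mathcal F_{y+sw}-\mathcal F_y\ \text{ is constant on }H_{\mathcal J},\qquad\nabla\mathcal F_{y+sw}(x)\cdot e=\nabla\mathcal F_y(x)\cdot e-2s\|w\|^2. \tag{5}$$

**Lemma 2** *Let $\mathcal J$ and $e$ be as above, and let $c\in\mathbb R$. The data $y$ for which $\mathcal E_y$ has a regular strict local minimizer $\hat x$ with $\mathcal J(\hat x)=\mathcal J$ and $\nabla\mathcal F_y(\hat x)\cdot e=c$ form a Lebesgue null set.*

*Proof.* The regular points $x$ with $\mathcal J(x)=\mathcal J$ form an open subset of $H_{\mathcal J}$. Fix orthonormal coordinates in $H_{\mathcal J}$, and consider the countably many closed balls $K$ with rational centre and radius contained in this subset. Let $S_K$ be the set of $y$ such that every minimizer $x$ of $\mathcal F_y$ on $K$ satisfies $\nabla\mathcal F_y(x)\cdot e=c$. A minimizer as in the statement is the only minimizer on some $K$, so it suffices to show that each $S_K$ is null.

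The pairs $(x,y)\in K\times\mathbb R^N$ such that $x$ minimizes $\mathcal F_y$ on $K$ and $\nabla\mathcal F_y(x)\cdot e\ne c$ form a relatively open subset of a closed set, hence a $\sigma$-compact set. Its projection onto $\mathbb R^N$ is the complement of $S_K$, so $S_K$ is Borel. By (5), each line parallel to $w$ meets $S_K$ at most once. Fubini's theorem concludes the proof. ∎

### 5.2 Exceptional Data

**Theorem 2** *Let $\mathcal L_y(x)=\|Ax-y\|^2$.*

*(i) Let $A$ be injective, and let $\hat x$ be a regular strict local minimizer of $\mathcal E_y$ that violates (3). For every sufficiently small closed ball $B$ centred at $\hat x$, there are data $y'$ arbitrarily close to $y$ such that no point of $H_{\mathcal J(\hat x)}$ minimizes $\mathcal E_{y'}$ over $B$.*

*(ii) Let $A$ be injective. For almost every $y$, every regular strict local minimizer of $\mathcal E_y$ satisfies (3), and hence the conclusion of Corollary 1.*

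*(iii) Let $A$ be arbitrary, and let all the slopes $\gamma_i$ be zero. For almost every $y$, every regular strict local minimizer $\hat x$ of $\mathcal E_y$ has $\dim H_{\mathcal J(\hat x)}\ge\operatorname{rank}A$. For injective $A$, this means $\mathcal J(\hat x)=\emptyset$.*

*Proof.* (i) Since $\psi\ge0$ and (3) fails, $\psi(u)=0$ for some nonzero $u\in H^\perp$. By injectivity, we may use (5) with $e=u$. Let $y'=y+sw$ with $s>0$. The only minimizer of $\mathcal E_{y'}$ on $B\cap H$ is still $\hat x$. But the right derivative of $\mathcal E_{y'}$ at $\hat x$ along $u$ is $-2s\|w\|^2<0$, so $\hat x$ is not a minimizer over $B$.

(ii) For each pair $\mathcal I\subset\mathcal J$ with $H_{\mathcal I}\cap H_{\mathcal J}^\perp\ne\{0\}$, fix a nonzero vector $e_{\mathcal I,\mathcal J}$ in this subspace. By injectivity, $Ae_{\mathcal I,\mathcal J}\notin AH_{\mathcal J}$.

Suppose that (3) fails at a regular strict local minimizer, and take $u$ as in (i). Put $\mathcal I=\{i\in\mathcal J:d_iu=0\}$ and $e=e_{\mathcal I,\mathcal J}$. The slopes $\gamma_i$ with $i\in\mathcal J\setminus\mathcal I$ are finite, because $\psi(u)$ is finite. Near $t=0$, the function $t\mapsto\psi(u+te)$ is therefore affine. It is nonnegative and vanishes at $0$, so its slope is zero:

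$$g\cdot e=-\beta\sum_{i\in\mathcal J\setminus\mathcal I}\gamma_i\operatorname{sign}(d_iu)\,d_ie .$$

There are finitely many choices of $\mathcal I$, $\mathcal J$ and the signs. Lemma 2 applies to each of them.

(iii) Here $\psi\ge0$ forces $g=0$. For each $\mathcal J$ with $\dim H_{\mathcal J}<\operatorname{rank}A$, choose $e$ with $Ae\notin AH_{\mathcal J}$ and apply Lemma 2 with $c=0$. ∎

Part (iii) is the measure-zero form of the result on smooth PFs [1, Theorem 2], in the least-squares case.

## 6 ILLUSTRATION ON TWO PIXELS

Take $\mathcal E_y(x)=\|x-y\|^2+\beta\varphi(x_1-x_2)$ on $\mathbb R^2$, and put $t=x_1-x_2$ and $\delta=y_1-y_2$. Every local minimizer has $x_1+x_2=y_1+y_2$, so the problem reduces to minimizing

$$\tfrac12(t-\delta)^2+\beta\varphi(t).$$

At $t=0$, inequality (3) reads $|\delta|<\beta\gamma$.

*Modulus PF.* For $\varphi(t)=|t|$, the energy is strictly convex and its minimizer is $t=\operatorname{sign}(\delta)\max(|\delta|-\beta,0)$. For $\delta=\beta$ this minimizer is strict and its two pixels are equal, while for every $\delta>\beta$ they differ. So [1, Corollary 1] does need hypothesis (3).

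*"0-1" PF.* Let $\varphi(t)=1$ for $t\ne0$. Then $\gamma=+\infty$, and $t=0$ is a strict local minimizer for every $\delta$. This is the branch given by Corollary 1. The point $t=\delta$ is also a strict local minimizer, and it tends to $0$ with $\delta$. Thus an arbitrary continuous branch of local minimizers need not keep its null differences.

*Oscillating PF.* Let $\varphi(t)=\int_0^{|t|}(1+\cos(1/s))\,ds$. This PF increases with $|t|$ and is $\mathcal C^1$ away from zero with bounded derivative. Integration by parts gives $\varphi(t)=|t|+O(t^2)$, so $\gamma=1$ and $\varphi$ belongs to the class of [1]. For $\delta=0$, Theorem 1 applies at $t=0$. Yet at $t_k=1/((2k+1)\pi)$ the reduced energy has derivative $t_k$, and both $t_k$ and the energy tend to zero. Hence $H$ is not identifiable, although the estimator is locally strongly homogeneous.

## 7 CONCLUSION

Local strong homogeneity at a regular strict minimizer satisfying (3) follows from the single difference quotient (4), whatever the neighbourhood system and whether the PFs have corners or jumps at zero. For least squares with an injective operator, condition (3) is also necessary at such minimizers, and it fails only for a null set of data.

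## References

[1] M. Nikolova, "Reconstruction of locally homogeneous images", *Proc. EUSIPCO*, 1998.

[2] M. Nikolova, "Local strong homogeneity of a regularized estimator", *SIAM J. Appl. Math.*, vol. 61, no. 2, pp. 633–658, 2000.

[3] M. Nikolova, "Weakly constrained minimization: application to the estimation of images and signals involving constant regions", *J. Math. Imaging Vision*, vol. 21, no. 2, pp. 155–175, 2004.

[4] A. S. Lewis, "Active sets, nonsmoothness, and sensitivity", *SIAM J. Optim.*, vol. 13, no. 3, pp. 702–725, 2002.

[5] S. Vaiter, C. Deledalle, J. Fadili, G. Peyré and C. Dossal, "The degrees of freedom of partly smooth regularizers", arXiv:1404.5557, 2014.

[6] D. Drusvyatskiy and A. S. Lewis, "Optimality, identifiability, and sensitivity", arXiv:1207.6628, 2012.

[7] D. Davis, D. Drusvyatskiy and V. Charisopoulos, "Stochastic algorithms with geometric step decay converge linearly on sharp functions", arXiv:1907.09547, 2019.

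[8] A. S. Lewis and T. Tian, "Identifiability, the KL property in metric spaces, and subgradient curves", arXiv:2205.02868, 2022.

[9] H. Wu, C.-p. Lee and Y. Xie, "Transferability of error bounds and the Kurdyka-Łojasiewicz property under $C^1$ partial smoothness", arXiv:2605.02754, 2026.

[10] S. Durand and M. Nikolova, "Stability of the minimizers of least squares with a non-convex regularization. Part I: Local behavior", *Appl. Math. Optim.*, vol. 53, no. 2, pp. 185–208, 2006.

[11] D. Drusvyatskiy and A. S. Lewis, "Generic nondegeneracy in convex optimization", arXiv:1005.1082, 2010.

[12] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semi-algebraic optimization", arXiv:1504.07694, 2015.
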